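\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\re}{Re}

\title{Monotonic algorithms in quantum control need not converge:\\ examples with prescribed asymptotic dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotonic (Krotov) algorithm improves the cost at every iteration. We show that, in continuous time, the controls it produces can remain bounded and still fail to converge. For each $d$ we construct one controllable, finite-dimensional, bilinear quantum system with several fields that has the following property. Given a continuous curve in $[-\frac12,\frac12]^d$ and a bound on the step size, there is a target subspace for which the algorithm without fluence penalty, started from any small initial guess, drives the yield to $1$ at rate $O(1/k)$, while the areas of $d$ pulses asymptotically follow the curve. Every continuum in the cube is therefore a limit set of these areas. The same behavior occurs with a fluence penalty, for small steps and an open set of initial guesses, in a system with quadratic coupling to the fields. The examples are specially designed; no claim is made about generic or single-field systems.
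\end{abstract}

\section{Introduction}

Monotonic algorithms go back to Krotov and Feldman~\cite{KF} and entered quantum control through~\cite{TKO,ZR,MT}. Salomon and Turinici~\cite{ST} placed them in a common framework, where the state equation is linear, the cost $J$ is concave in the state, and the control may enter nonlinearly. They proved that a control $v^{k+1}$ with $J(v^{k+1})\le J(v^k)-\theta\|v^{k+1}-v^k\|^2$ can be computed from $v^k$. When $J$ is bounded below, the numbers $J(v^k)$ therefore converge. The output of the computation is a control, however, so one wants to know whether the $v^k$ converge.

The main positive answers rest on the \L ojasiewicz inequality. In finite dimension, a bounded descent sequence of an analytic function converges under the usual sufficient decrease conditions~\cite{AMA,ABS}. Results of this type cover time-discretized monotonic schemes, with a fluence penalty~\cite{S07} or without one~\cite{SF}. In continuous time, Salomon~\cite{S05} analyzed the set of limit points, and Baudouin and Salomon~\cite{BS} proved convergence for a bilinear Schr\"odinger equation with a fluence penalty. They use that the Hessian of $J$ is then a compact perturbation of a nonzero multiple of the identity.

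This structure is lost in two standard situations. The first is the widely used form of Krotov's method in which only the change of the field is penalized~\cite{PK}. Schirmer and de~Fouquieres~\cite{SF} point out that convergence of the fields is not guaranteed there. The second is nonlinear coupling to the field~\cite{LTTS}, the case that motivated~\cite{ST}.

We show that convergence fails in both situations, and that the asymptotic behavior of the pulse areas can be prescribed.
\begin{itemize}
\item Without fluence penalty, on a suitable controllable bilinear system with several fields, the pulse areas can be made to follow any bounded orbit of a polynomial differential equation, up to a change of coordinates. This happens for all initial guesses near $0$. The iterates stay bounded and the yield tends to $1$ (Theorem~\ref{th:bil}).
\item With a fluence penalty and quadratic coupling, the areas can be prescribed in the same way, from an open set of initial guesses and for large $\theta$, while $J$ tends to its infimum. Here the result covers all descent methods that satisfy given sufficient decrease conditions (Theorem~\ref{th:quad}).
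\item In either case, for each $d$, one fixed system produces every continuous curve in $[-\frac12,\frac12]^d$, and hence every continuum in this cube as a limit set of the areas. Only the observable is changed (Theorem~\ref{th:univ}). This step uses the universal differential equation of Bournez and Pouly~\cite{BP}.
\end{itemize}

Non-convergent gradient trajectories are classical for functions that are smooth but not analytic~\cite{PdM,PR}, and we borrow from the example in~\cite{PdM} the picture of a valley of infinite length. For analytic data the closest work is that of Park and Pego~\cite{PP}, who found non-convergent solutions of a nonlocal gradient flow with a cubic nonlinearity. Their solutions are highly unstable and have one-dimensional limit sets. To our knowledge, no bounded non-convergent run of a monotonic algorithm with analytic data was known.

The construction starts from a simple observation. Let $\rho(\tau)=r(1-\tau)+r_0\tau$. The equation $\rho\xi'=\rho'P(\xi)$ on $[0,1]$ has coefficients polynomial in $r$, yet it runs the flow of $P$ for the time $\log(r_0/r)$, which tends to infinity as $r\to0$. We let the controls encode $\xi$ and $r$, and add a power of $r$ to the squared residual of this equation. This gives a valley along which the cost decreases and $\xi(1)$ traces the whole orbit. It remains to realize this cost with a quantum system and to prove that the algorithm cannot leave the valley.

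Section~\ref{sec:pb} recalls the algorithm. Section~\ref{sec:constr} contains the construction, in four lemmas. The three theorems are stated and proved in Section~\ref{sec:res}.

\section{Problem formulation}\label{sec:pb}

The final time is normalized to $1$. We write $|\cdot|$ for Euclidean and operator norms, $\langle\cdot,\cdot\rangle$ for the Hermitian product of $\C^N$ (antilinear on the left), and $\|\cdot\|$, $(\cdot,\cdot)$ for the norm and scalar product of $L^2(0,1)$.

A \emph{system} consists of a unit vector $X_0\in\C^N$ and Hermitian matrices $H_j,K_j$. For $v\in L^2(0,1;\R^m)$ the state $X_v$ solves
\begin{equation}\label{eq:state}
i\partial_tX=H(v(t))X,\quad X(0)=X_0,\qquad H(v)=H_0+\sum_{j=1}^m\big(v_jH_j+v_j^2K_j\big).
\end{equation}
The system is \emph{bilinear} if all $K_j$ vanish. It is then \emph{controllable} if $iH_0,\dots,iH_m$ generate the Lie algebra $\mathfrak u(N)$. Given an observable $O\ge0$ and $\alpha\ge0$, one minimizes
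\begin{equation}\label{eq:J}
J(v)=-\langle X_v(1),OX_v(1)\rangle+\alpha\|v\|^2 .
\end{equation}
This cost is concave in the state, and the algorithm of~\cite{ST} takes the following form.

\begin{algo}\label{algo}
Given $v=v^k$, let $X=X_v$, and let $Y$ solve $i\partial_tY=H(v)Y$ with $Y(1)=-2OX(1)$. Define $v^{k+1}=v^+$, together with $X^+=X_{v^+}$, by
\begin{equation}\label{eq:upd}
\theta(v_j^+-v_j)=\re\langle Y,iH_jX^+\rangle-\big(\alpha-\re\langle Y,iK_jX^+\rangle\big)(v_j^++v_j).
\end{equation}
\end{algo}

If $\theta>2|O|\max_j|K_j|$, then \eqref{eq:upd} can be solved for $v^+(t)$ in terms of $X^+(t)$. The resulting equation for $X^+$ preserves the norm and has an integrable Lipschitz constant on the unit ball, so the step is well defined. For a bilinear system every $\theta>0$ is allowed, and $\alpha=0$ gives Krotov's method without fluence penalty.

\begin{lemma}\label{lem:step}
One step of Algorithm~\ref{algo} satisfies
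\begin{gather}
J(v)-J(v^+)\ge\theta\|v^+-v\|^2,\label{eq:mono}\\
\theta(v^+-v)=-\nabla J(v)-R,\qquad \|R\|+\|X^+-X\|_\infty\le C\|v^+-v\|,\label{eq:R}
\end{gather}
where
\[
R_j=-\re\big\langle Y,i\big(H_j+(v_j^++v_j)K_j\big)(X^+-X)\big\rangle+\big(\alpha-\re\langle Y,iK_jX\rangle\big)(v_j^+-v_j).
\]
The constant $C$ depends only on the system, $\alpha$, a bound for $|O|$ and, if the system is not bilinear, a bound for $\|v\|$ and $\|v^+\|$.
\end{lemma}

\begin{proof}
As in~\cite{ST}, concavity gives
\begin{align*}
J(v^+)-J(v)&\le\re\langle Y(1),X^+(1)-X(1)\rangle+\alpha(\|v^+\|^2-\|v\|^2)\\
&=\int_0^1\Big(-\re\langle Y,i(H(v^+)-H(v))X^+\rangle+\alpha(|v^+|^2-|v|^2)\Big)dt,
\end{align*}
which equals $-\theta\|v^+-v\|^2$ by \eqref{eq:upd}. The identity in \eqref{eq:R} follows from
\[
\nabla_jJ(v)=-\re\langle Y,iH_jX\rangle+2\big(\alpha-\re\langle Y,iK_jX\rangle\big)v_j .
\]
The bounds follow from Duhamel's inequality $\|X^+-X\|_\infty\le\int_0^1|H(v^+)-H(v)|\,dt$.
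\end{proof}

\begin{defi}\label{def}
A sequence of controls $(v^k)$ \emph{drifts along} a curve $\phi:[0,\infty)\to\R^d$ if:
\begin{enumerate}
\item[(a)] $(v^k)$ is bounded in $L^2$ and $J(v^k)-\inf J=O(1/k)$;
\item[(b)] there are times $s_k\to\infty$ with $s_{k+1}-s_k\to0$ such that
\[
\int_0^1v_j^k(t)\,dt=\phi_j(s_k)+o(1),\qquad j=1,\dots,d;
\]
\item[(c)] $(v^k)$ does not converge weakly, and the final states $X_{v^k}(1)$ do not converge, even modulo a phase.
\end{enumerate}
\end{defi}

\begin{rem}
The exponent in (a) cannot be improved. By \eqref{eq:mono} and the Cauchy--Schwarz inequality,
\[
\sum_{l\le k<2l}\|v^{k+1}-v^k\|\le\Big(\frac l\theta\big(J(v^l)-\inf J\big)\Big)^{1/2}.
\]
A rate $O(k^{-1-\varepsilon})$ with $\varepsilon>0$ would thus force convergence. The same inequality shows that the drift is slow: the first $k$ steps have total length $O(\log k)$.
\end{rem}

\section{Construction of the examples}\label{sec:constr}

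Fix integers $d,p\ge1$. A polynomial vector field $P$ on $\R^d$ of degree at most $p$ is \emph{admissible} if the solution of $x'=P(x)$, $x(0)=0$, stays in $[-\frac12,\frac12]^d$ for all positive times. Any bounded forward orbit of a polynomial field, such as an orbit of the Lorenz system, takes this form after an affine change of coordinates. We set
\[
\phi^P=(\arcsin x_1,\dots,\arcsin x_d).
\]

We make two normalizations. First, multiplying $P$ by a small positive constant only rescales the times $s_k$. We may thus assume that $|P|\le\frac12$ and $|DP|\le1$ on $[-2,2]^d$. Second, we put $n=d+2$ and append two rotating coordinates,
\begin{equation}\label{eq:rot}
x_{n-1}(\sigma)=\tfrac14(\cos\sigma-1),\qquad x_n(\sigma)=\tfrac14\sin\sigma ,
\end{equation}
which solve $x_{n-1}'=-x_n$, $x_n'=x_{n-1}+\frac14$. From now on $P$ and $x$ denote the enlarged field and solution. Then $|DP|\le1$ on $[-2,2]^n$, and $x(\sigma)\in[-\frac12,\frac12]^n$ for all $\sigma\ge-1$.

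The construction has one small parameter $r_0\in(0,\frac14]$. Constants $C$, and those implied in $O(\cdot)$, may depend on $d,p,P,\alpha$ and on the numbers $\gamma,\theta_0$ introduced below. Except in the final rate $O(1/k)$, they depend neither on $r_0$ nor on $\theta$. We choose $r_0$ last, small enough in terms of these constants.

\subsection{A model functional}

We use $m=2n+2$ fields, split as $v=(u,w)$ with $u=(u_0,\dots,u_n)$ and $w=(w_0,\dots,w_n)$. The fields $v_1,\dots,v_d$ of Definition~\ref{def} are $w_1,\dots,w_d$. The field $u_0$ serves only to make the system controllable. Put
\[
a=\int_0^1w\,dt,\qquad r=r_0+\sin a_0,\qquad z=(\sin a_1,\dots,\sin a_n).
\]
The map $\tau(t)=\sin t/\sin1$ is a diffeomorphism of $[0,1]$. Define $y$ by
\[
y(\tau(t))=\int_0^t(u_1,\dots,u_n)\,ds .
\]
Primes will denote derivatives in $\tau$. For $r>0$ let
\begin{gather*}
\sigma=\log(r_0/r),\qquad \rho(\tau)=r(1-\tau)+r_0\tau,\qquad \xi=y/r^2,\\
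\Phi(\tau)=\rho(\tau)\xi(\tau)-(r_0-r)\int_0^\tau\big(\xi+P(\xi)\big).
\end{gather*}
Thus $\Phi(0)=0$ and $\Phi'=\rho\xi'-\rho'P(\xi)$. With $\|\Phi\|_*^2=\int_0^1|\Phi|^2d\tau+|\Phi(1)|^2$, the model functional is
\begin{equation}\label{eq:f0}
f_0=r^q+r^{4p}E,\qquad E=\|\Phi\|_*^2+|z-\xi(1)|^2,\qquad q=4p+20 .
\end{equation}

Consider indices $\beta=(\lambda;j_1,\dots,j_\ell;\omega_1,\dots,\omega_\ell)$ with $\ell\ge0$, $\lambda\in\Z^{n+1}$, $1\le j_l\le n$ and $\omega_l\in\Z$. Set
\[
I_\beta(v)=e^{i\lambda\cdot a}\int_{0<t_1<\dots<t_\ell<1}\ \prod_{l=1}^\ell e^{i\omega_lt_l}u_{j_l}(t_l)\,dt_l .
\]

\begin{lemma}\label{lem:alg}
There is a finite set $\cB$ of indices with $\ell\le2p$, depending only on $d$ and $p$, such that $f_0=\sum_{\beta\in\cB}c_\beta I_\beta$ with $|c_\beta|\le C$.
\end{lemma}

\begin{proof}
Consider the linear span of the functions $\tau\mapsto\tau^{k_0}A(\tau)$, where
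\[
A(\tau)=\int_{0<\tau_1<\dots<\tau_\ell<\tau}\tau_1^{k_1}dy_{j_1}(\tau_1)\cdots\tau_\ell^{k_\ell}dy_{j_\ell}(\tau_\ell).
\]
It contains $1$, $\tau$ and the $y_j$. By the shuffle formula~\cite{Ree} it is closed under products, and the lengths $\ell$ add. By integration by parts it is closed under $\int_0^\tau$, and the length is unchanged. Since $r^{2p}P(y/r^2)$ is a polynomial in $(r,y)$, it follows that $f_0$ is a combination of products of a monomial in $(r,z)$ and a number $A(1)$ of length at most $2p$. The possible terms depend only on $d,p$. Their coefficients are polynomials in $r_0$ and in the coefficients of $P$. Finally, substitute $\tau=\sin t/\sin1$ and expand all sines into exponentials.
\end{proof}

This formula extends $f_0$ to all controls. We enlarge $\cB$ so that it contains the two indices with $\ell=0$ and $I_\beta=1$, $I_\beta=e^{ia_n}$.

\subsection{Realization by a quantum system}\label{sec:real}

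Let $L=q+1$. For each $\beta\in\cB$ and $\kappa\in\{1,\dots,L+1\}$ take a \emph{ladder} with levels $|0\rangle,\dots,|\ell+L\rangle$. The state space $\C^N$ is the orthogonal sum of these ladders, and $N_0$ denotes their number. The Hamiltonian is defined as follows.
\begin{itemize}
\item $H_0$ is diagonal. A level $l\le\ell$ has energy $\omega_1+\dots+\omega_l$. The remaining levels, over all ladders, have pairwise distinct non-integer energies.
\item Levels $l-1$ and $l$ are coupled by $\kappa\,u_{j_l}(t)\,\big(|l\rangle\langle l-1|+|l-1\rangle\langle l|\big)$, where $j_l=1$ for $l>\ell$.
\item The field $w$ acts on each ladder as the scalar $-\lambda\cdot w(t)$.
\item The field $u_0$ acts by $u_0(t)\Pi$, where $\Pi$ is the orthogonal projector onto the sum $\psi$ of all top levels.
\end{itemize}
The vector $X_0$ is the normalized sum of all bottom levels. This bilinear system depends only on $d$ and $p$. We write
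\[
\widehat X(t)=N_0^{-1/2}\sum_{\text{ladders}}e^{i\lambda\cdot\int_0^tw}\,|0\rangle .
\]

\begin{lemma}\label{lem:real}
The system is controllable. There is $b\in\C^N$ with $1\le|b|\le C$ such that $f(v)=\langle b,X_v(1)\rangle$ has the following property. If $\|u\|\le1$ and $\eta=\|y\|_\infty\le1$, then for every $w$
\begin{equation}\label{eq:real}
|f-f_0|+\|\nabla(f-f_0)\|\le C\eta^{L/2},\qquad \|X_v-\widehat X\|_\infty\le C\eta^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Controllability.} Let $\mathfrak g$ be the generated Lie algebra. Since $i\Pi\in\mathfrak g$, there is a maximal subspace $S\ni\psi$ with $\mathfrak u(S)\subset\mathfrak g$, where operators on $S$ are extended by zero. Suppose that, for some $A\in\mathfrak g$ and some unit vector $e\in S$, the component $e'$ of $Ae$ in $S^\perp$ is nonzero. Modulo $\mathfrak u(S)$, the double bracket of $A$ with $i|e\rangle\langle e|$ equals $|e\rangle\langle e'|-|e'\rangle\langle e|$. This element and $\mathfrak u(S)$ generate $\mathfrak u(S\oplus\C e')$, which contradicts maximality. So $S$ is invariant under all $H_j$. The energies of the top levels are simple eigenvalues of $H_0$, hence $S$ contains each top level. The couplings then give all lower levels, and $S=\C^N$.

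\emph{Dyson terms.} Suppose first that $u_0=0$, so that the ladders decouple. On one ladder, remove the phases due to $H_0$ and $w$. The remaining propagator $U(t,s)$ is generated by $V(t)=\sum_{j\ge1}u_j(t)V_j(t)$, with smooth matrices $V_j$ that are proportional to $\kappa$ and independent of $w$. Let $U_l$ be the Dyson term of order $l$, and let $T_l=U-\sum_{k<l}U_k$. We claim that
\begin{equation}\label{eq:dyson}
|U_l(t,s)|+|T_l(t,s)|\le C_l\,\eta^{l/2}.
\end{equation}
Integration by parts shows that $W(t)=\int_s^tV$ is $O(\eta)$. Both sequences obey $Z_l=-i\int_s^tVZ_{l-1}$. Another integration by parts gives $Z_1=O(\eta)$ and
\[
Z_l=-iWZ_{l-1}+\int_s^tWVZ_{l-2},\qquad l\ge2 .
\]
Since $\int|V|\le C$, \eqref{eq:dyson} follows by induction. The derivative of $T_{L+1}(1,0)$ with respect to $u_j(t)$ is
\[
-i\sum_{k<L}U_k(1,t)V_j(t)T_{L-k}(t,0)-iT_L(1,t)V_j(t)U(t,0),
\]
which is $O(\eta^{L/2})$.

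\emph{Choice of $b$.} The entry $\langle\ell|U_\ell(1,0)|0\rangle$ is $(-i\kappa)^\ell$ times the integral in $I_\beta$. As in Richardson extrapolation, solve the Vandermonde system $\sum_\kappa g_\kappa\kappa^l=\delta_{l\ell}$, $0\le l\le L$. Combining the ladders $(\beta,\kappa)$ with the weights $g_\kappa$ cancels all other Dyson terms of order at most $L$. We obtain a vector $b_\beta$, supported on the levels $|\ell\rangle$ of these ladders, such that $\langle b_\beta,X_v(1)\rangle-I_\beta$ is $O(\eta^{L/2})$ together with its gradient in $(u_1,\dots,u_n,w)$. Take $b=\sum_\beta\overline{c_\beta}\,b_\beta$. For $u=0$ and $a_0=\pi/2$ we have $f=f_0\ge1$, so $|b|\ge1$. The bound on $X_v-\widehat X$ is \eqref{eq:dyson} for $T_1$.

\emph{The field $u_0$.} Let $b(t)$ solve the state equation with $b(1)=b$, so that $\nabla_jf(t)=-i\langle b(t),H_jX_v(t)\rangle$. Let $\widetilde X$ and $\widetilde b$ be the corresponding solutions with $u_0$ replaced by $0$. The supports of $X_0$ and $b$ lie at least $L$ levels below the top. By \eqref{eq:dyson}, $\Pi\widetilde X(t)$ and $\Pi\widetilde b(t)$ are $O(\eta^{L/2})$. By Duhamel's formula, so are $X_v(t)-\widetilde X(t)$ and $b(t)-\widetilde b(t)$. This gives \eqref{eq:real}, including the $u_0$-component of the gradient.
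\end{proof}

\subsection{Estimates in the valley}

We treat the two situations together by setting
\[
\cJ(v)=|f(v)|^2+\pi_1(\|u\|^2)+\pi_2(\|w\|^2),
\]
where $s_*=n+2$ and
\[
\pi_1(s)=\alpha c_q\int_0^s\sin^{2q}t\,dt,\qquad
\pi_2(s)=\alpha\int_{s_*}^s\Big(1-2\cos\frac{\pi t}{3s_*}\Big)dt .
\]
Here $1/c_q$ is the mean value of $\sin^{2q}$. Each $\pi_j(s)-\alpha s$ is then a trigonometric polynomial. If $\alpha=0$, then $\cJ=|f|^2$. If $\alpha>0$, we use the following elementary facts. Both $\pi_j$ are nonnegative on $[0,\infty)$ and tend to infinity. On $[0,1]$, $\pi_1$ is increasing, convex and comparable to $s^{2q+1}$. The function $\pi_2$ is convex on $[0,3s_*]$, its only zero in $[0,\infty)$ is $s_*$, and $\pi_2''(s_*)>0$.

For $0<r\le2r_0$ we have
\begin{equation}\label{eq:rho}
\rho\ge r/2,\qquad|\rho'/\rho|\le1/r,\qquad\exp\int_0^1|\rho'/\rho|=e^{|\sigma|}\le1/r .
\end{equation}
The floor of the valley is given by $x_r(\tau)=x(\log(\rho(\tau)/r))$. It satisfies
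\[
\rho x_r'=\rho'P(x_r),\qquad x_r(0)=0,\qquad x_r(1)=x(\sigma).
\]
We have $\xi=x_r$ for the control $u_r=\big(0,\,r^2\frac{d}{dt}x_r(\tau(t))\big)$, and $\|u_r\|\le Cr$. Put $\zeta=\xi-x_r$ and
\[
\cU=\Big\{v:\ 0<r\le2r_0,\ \ \max_j|a_j|\le1,\ \ \|u\|\le1,\ \ \|\zeta\|_\infty\le1,\ \ \cJ\le20r^{2q}\Big\}.
\]

\begin{lemma}\label{lem:valley}
For $v\in\cU$:
\begin{enumerate}
\item $\|\zeta\|_\infty+|z-x(\sigma)|\le Cr^2$, and $\cJ\ge|f|^2\ge r^{2q}-Cr^{2q+1}\ge\frac12r^{2q}$;
\item there is a direction $h=(u-u_r,h_w)$ with $\|h_w\|\le Cr^2$ and
\[
(\nabla\cJ,h)\ge\cJ-r^{2q}-Cr^{2q+1};
\]
\item $\|\nabla\cJ\|\ge\cJ/C$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. On $\cU$ the function $\xi$ takes values in $[-2,2]^n$, so $\eta\le Cr^2$. By \eqref{eq:real},
\begin{equation}\label{eq:err}
|f-f_0|+\|\nabla(f-f_0)\|\le Cr^{q+1},\qquad\|X_v-\widehat X\|_\infty\le Cr .
\end{equation}
This gives the lower bound for $|f|^2$. It also gives $f_0\le5r^q$, hence $E\le4r^{20}$. Since $\Phi$ vanishes for $\xi=x_r$,
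\begin{equation}\label{eq:Phi}
\Phi=\rho\zeta-\rho'\int_0^\tau\big(\zeta+P(\xi)-P(x_r)\big).
\end{equation}
Therefore $\rho|\zeta|\le|\Phi|+2|\rho'|\int_0^\tau|\zeta|$. Gronwall's lemma and \eqref{eq:rho} yield $\int_0^1|\zeta|\le2r^{-3}\|\Phi\|_*$, and then
\begin{equation}\label{eq:zeta}
\|\zeta\|_*\le Cr^{-4}\|\Phi\|_*\le Cr^6 .
\end{equation}
Moreover $r^2\|\zeta'\|\le C\|u-u_r\|\le C$ and $\zeta(0)=0$, so $\|\zeta\|_\infty^2\le2\|\zeta\|\|\zeta'\|\le Cr^4$. Finally $|z-x(\sigma)|\le|z-\xi(1)|+|\zeta(1)|\le Cr^6$.

2. We write $\delta$ for the derivative along the direction under consideration. Since $\cos a_j\ge\cos1$, any variation of $(r,z)$ is produced by a constant $\delta w$ of comparable size. Take
\[
\delta r=0,\qquad\delta z=z-x(\sigma),\qquad\delta u=u-u_r .
\]
Then $\delta\xi=\zeta$ and $\delta(z-\xi(1))=z-\xi(1)$. By \eqref{eq:Phi}, Taylor's formula and \eqref{eq:zeta},
\[
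\|\delta\Phi-\Phi\|_*\le C\|\zeta\|^2\le Cr^2\|\Phi\|_* .
\]
Hence $\delta E\ge E$, that is, $\delta f_0\ge f_0-r^q\ge0$. By \eqref{eq:err},
\begin{align*}
\delta|f|^2=2(\re f)\,\delta f_0+O(r^{2q+1})&\ge2f_0(f_0-r^q)-Cr^{2q+1}\\
&\ge|f|^2-r^{2q}-Cr^{2q+1}.
\end{align*}
This settles the case $\alpha=0$.

Let $\alpha>0$. From $\pi_2\le20r^{2q}$ we get $\|w\|^2=s_*+O(r^q)$, so $\|w-a\|^2=\|w\|^2-|a|^2\ge\frac12$. Adding a bounded multiple of $w-a$ to $\delta w$ changes neither $\delta f_0$ nor the estimate above. With a multiple of size $O(r^2)$ we arrange that $\delta\|w\|^2=\|w\|^2-s_*$. Convexity then gives
\[
\delta\pi_2\ge\pi_2,\qquad\delta\pi_1\ge\pi_1(\|u\|^2)-\pi_1(\|u_r\|^2)\ge\pi_1-Cr^{2q+1},
\]
and item~2 follows.

3. We construct a bounded direction with $\delta r=r$ and $\delta E=0$. Let $\mu=r(1-\tau)/\rho\in[0,1]$. Then $\delta\rho=\mu\rho$ and $|\rho\mu'|=rr_0/\rho\le1$. The condition $\delta\Phi=0$ is a linear equation for $\nu=\delta\xi$:
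\[
\rho\nu'-\rho'DP(\xi)\nu+\mu\rho\xi'+rP(\xi)=0,\qquad\nu(0)=0 .
\]
For $\xi=x_r$ its solution is $\nu_0=r\partial_rx_r=(\mu-1)P(x_r)$, with $|\nu_0|\le C$ and $|\nu_0'|\le C/r$. In general write $\nu=\nu_0-\mu\zeta+\chi$. The terms containing $\zeta'$ cancel, and we are left with
\[
|\rho\chi'-\rho'DP(\xi)\chi|\le C|\zeta|,\qquad\chi(0)=0 .
\]
By Gronwall's lemma, \eqref{eq:rho} and \eqref{eq:zeta}, $\|\chi\|_\infty\le Cr^4$ and $\|\chi'\|\le Cr^3$. Thus $|\nu(1)|\le C$ and $r^2\|\nu'\|\le C(\|u\|+r)$.

Let $\bar h$ be the direction with $\delta r=r$, $\delta z=\nu(1)$, $\delta u_0=0$ and $\delta y=2y+r^2\nu$. It satisfies $\|\bar h\|\le C$, $\|\delta u\|\le C(\|u\|+r)$ and $\delta E=0$. Hence $\delta f_0\ge qr^q$, and $\delta|f|^2\ge2r^{2q}$ by \eqref{eq:err}. As $\cJ\le20r^{2q}$, this proves item~3 for $\alpha=0$.

If $\alpha>0$, add a bounded multiple of $w-a$ to $\bar h$ so that $\delta\pi_2=0$. Along $\bar h$,
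\[
|\delta\pi_1|\le C\|u\|^{4q+1}(\|u\|+r)\le C_1(\pi_1+r^{2q+1}).
\]
Items 1 and 2 give $(\nabla\cJ,h)\ge\pi_1-Cr^{2q+1}$. Therefore $(\nabla\cJ,\bar h+C_1h)\ge r^{2q}$, and item~3 follows.
\end{proof}

\subsection{Descent sequences stay in the valley}

If $\alpha=0$, let $\bar v=0$. If $\alpha>0$, let $\bar v=(0,\bar w)$, where $\bar w$ is smooth, has zero mean, and $\|\bar w\|^2=s_*$. At $\bar v$ we have $r=r_0$, $\zeta=0$ and $\cJ=r_0^{2q}$. By continuity there is an open ball $\cN\subset\cU$ around $\bar v$, of radius at most $r_0$, on which $\cJ\le2\min(r,r_0)^{2q}$.

Quantities evaluated at $v^k$ carry the index $k$, except that $r_0$ keeps its meaning; the value of $r$ at $v^k$ is written $r_{(k)}$. Put $\Delta_k=v^{k+1}-v^k$. We consider sequences that satisfy descent conditions of the type used in~\cite{AMA,ABS}:
\begin{equation}\label{eq:desc}
\cJ_k-\cJ_{k+1}\ge\gamma\|\Delta_k\|\max\big(\|\Delta_k\|,\|\nabla\cJ(v^k)\|\big),\qquad\|\nabla\cJ(v^k)\|\le\Gamma\|\Delta_k\| .
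\end{equation}
The choice of $r_0$ depends on $\gamma>0$ but not on $\Gamma$.

\begin{lemma}\label{lem:trap}
Let $(v^k)$ satisfy \eqref{eq:desc}, with $v^0\in\cN$.
\begin{enumerate}
\item If $v^k\in\cU$ for all $k<l$, then $\|\Delta_k\|\le Cr_{(k)}^q$ for these $k$, and
\begin{equation}\label{eq:len}
\sum_{k<l}r_{(k)}\|\Delta_k\|\le Cr_0 .
\end{equation}
\item Suppose in addition that, for every $l$,
\begin{equation}\label{eq:B}
v^0,\dots,v^l\in\cU\quad\Longrightarrow\quad\|u^l\|\le r_0^{1/3}.
\end{equation}
Then all $v^k$ lie in $\cU$, $\cJ_k=O(1/k)$, and properties (b) and (c) of Definition~\ref{def} hold with $\phi=\phi^P$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Since $\cJ\ge0$, we have $\gamma\|\Delta_k\|^2\le\cJ_k\le20r_{(k)}^{2q}$. Items 1 and 3 of Lemma~\ref{lem:valley}, and the concavity of $s^{1/(2q)}$, give
\[
r_{(k)}\|\Delta_k\|\le C\cJ_k^{\frac1{2q}-1}(\cJ_k-\cJ_{k+1})\le C\Big(\cJ_k^{\frac1{2q}}-\cJ_{k+1}^{\frac1{2q}}\Big).
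\]
Summation yields \eqref{eq:len}.

2. We prove by induction that $v^k\in\cU$ and $\cJ_k\le10r_{(k)}^{2q}$. This holds for $k=0$. Assume it for all $k\le l$.

\emph{The next iterate lies in $\cU$.} The upper bounds defining $\cU$ hold at $v^l$ with a margin. Indeed, Lemma~\ref{lem:valley} and \eqref{eq:B} give
\[
r_{(l)}^{2q}\le2\cJ_0\le4r_0^{2q},\qquad|a_j^l|\le0.6,\qquad\|u^l\|\le r_0^{1/3},\qquad\|\zeta^l\|_\infty\le Cr_0^2 .
\]
A step of size $Cr^q$ multiplies $r$ by $1+O(r^{q-1})$. It changes $\zeta$ by $O(r^{q-2})$, because $|r\partial_rx_r|\le C$. It does not increase $\cJ$. Hence $v^{l+1}\in\cU$.

\emph{Changing $\sigma$ costs length.} By \eqref{eq:rot} and Lemma~\ref{lem:valley}, for $k\le l+1$,
\[
Z_k:=z^k_{n-1}+\tfrac14+iz_n^k=\tfrac14e^{i\sigma_k}+O(r_0^2).
\]
So $Z_k$ has an argument $\vartheta_k=\sigma_k+O(r_0^2)$. Consecutive $\sigma_k$ are close, hence $|\vartheta_{k+1}-\vartheta_k|\le C|Z_{k+1}-Z_k|\le C\|\Delta_k\|$. For every $j\le l$ it follows that
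\begin{equation}\label{eq:inertia}
|\sigma_{l+1}-\sigma_{j+1}|\le C\sum_{j<k\le l}\|\Delta_k\|+Cr_0^2 .
\end{equation}

\emph{Away from the floor, $\cJ$ decreases over a short length.} Let $j\le l$ be the last index with $\cJ_j\le4r_{(j)}^{2q}$. Then $\cJ_{j+1}\le5r_{(j+1)}^{2q}$. For $j<k\le l$, the direction $h$ of Lemma~\ref{lem:valley} satisfies $(\nabla\cJ,h)\ge\cJ_k/2$ and $\|h\|\le2r_0^{1/3}$. By \eqref{eq:desc},
\[
\|\Delta_k\|\le Cr_0^{1/3}\,\frac{\cJ_k-\cJ_{k+1}}{\cJ_k}\le Cr_0^{1/3}\log\frac{\cJ_k}{\cJ_{k+1}} .
\]
Together with \eqref{eq:inertia}, this gives
\begin{align*}
\log\frac{\cJ_{l+1}}{r_{(l+1)}^{2q}}-\log\frac{\cJ_{j+1}}{r_{(j+1)}^{2q}}
&=-\log\frac{\cJ_{j+1}}{\cJ_{l+1}}+2q(\sigma_{l+1}-\sigma_{j+1})\\
&\le-\big(1-Cr_0^{1/3}\big)\log\frac{\cJ_{j+1}}{\cJ_{l+1}}+Cr_0^2\le\log2 .
\end{align*}
Thus $\cJ_{l+1}\le10r_{(l+1)}^{2q}$, which completes the induction.

\emph{Asymptotics.} By \eqref{eq:desc} and item~3 of Lemma~\ref{lem:valley}, $\cJ_k-\cJ_{k+1}\ge c\cJ_k^2$ for some $c>0$. So $1/\cJ_{k+1}-1/\cJ_k\ge c$ and $\cJ_k=O(1/k)$. Consequently
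\[
r_{(k)}\to0,\qquad\sigma_k\to\infty,\qquad\sigma_{k+1}-\sigma_k\to0,\qquad z^k-x(\sigma_k)\to0 .
\]
Since $a_j=\arcsin z_j$ on $\cU$, this is (b). By \eqref{eq:rot}, $\sin a_n^k=\frac14\sin\sigma_k+o(1)$ has no limit, so $(v^k)$ has no weak limit. By \eqref{eq:err} and the choice of $\cB$, two fixed coordinates of $X_{v^k}(1)$ equal $N_0^{-1/2}+o(1)$ and $N_0^{-1/2}e^{ia_n^k}+o(1)$. This proves (c).
\end{proof}

\section{Asymptotic behavior of the algorithm}\label{sec:res}

\subsection{(I): Bilinear coupling without fluence penalty}

\begin{theorem}\label{th:bil}
Let $d,p\ge1$ and $\alpha=0$. There is a controllable finite-dimensional bilinear system with $2d+6$ fields that has the following property. For every admissible $P$ of degree at most $p$ on $\R^d$ and every $\theta_0>0$, there are an orthogonal projector $O$ of rank $N-1$ and an open ball $\cN\subset L^2$ centered at $0$ such that, for all $\theta\ge\theta_0$ and all $v^0\in\cN$, the iterates of Algorithm~\ref{algo} drift along $\phi^P$ and satisfy
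\[
\langle X_{v^k}(1),OX_{v^k}(1)\rangle=1-O(1/k).
\]
The same holds for the gradient method $v^{k+1}=v^k-\theta^{-1}\nabla J(v^k)$, provided that $\theta$ is also at least the Lipschitz constant of $\nabla J$.
\end{theorem}

\begin{proof}
Take the system of Section~\ref{sec:real}, and let $O$ be the projector onto $b^\perp$. Then $1+J=\cJ/|b|^2$. Lemma~\ref{lem:step} gives $\|\nabla J(v^k)\|\le(\theta+C)\|\Delta_k\|$. Together with \eqref{eq:mono} and $|b|\ge1$, this yields \eqref{eq:desc}, with $\gamma$ depending only on $\theta_0$ and the system. By Lemma~\ref{lem:trap}, it remains to prove \eqref{eq:B} and to bound $w^k$.

Consider one step $\Delta=(\Delta u,\Delta w)$ from a point $v\in\cU$. By Lemma~\ref{lem:valley},
\begin{equation}\label{eq:low}
r^{2q}/|b|^2\le C\|\nabla J\|\le C\theta\|\Delta\| .
\end{equation}
Since $Y(1)=-2X(1)+2fb/|b|^2$ and $\|\Delta\|\le Cr^q$, \eqref{eq:err} gives, uniformly in $t$,
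\begin{equation}\label{eq:XY}
Y=-2\widehat X+O(r),\qquad X^+=\widehat X+O(r).
\end{equation}
The remainder $R_j=-\re\langle Y,iH_j(X^+-X)\rangle$ vanishes at $t=0$ and satisfies
\begin{equation}\label{eq:dR}
\partial_tR_j=-\re\big\langle Y,[H_j,H(v)](X^+-X)\big\rangle-\re\big\langle Y,H_j\big(H(v^+)-H(v)\big)X^+\big\rangle .
\end{equation}

\emph{Bound on $u$.} Let $h$ be the direction of Lemma~\ref{lem:valley}. We claim that $|(h,R)|\le Cr\|\Delta\|$, and check this for the three groups of fields.
\begin{itemize}
\item For $w$, it follows from $\|h_w\|\le Cr^2$.
\item For $u_0$, it follows from $|\Pi Y|\le Cr$.
\item For $u_j$ with $j\ge1$, the commutator in \eqref{eq:dR} does not involve $w$. The corresponding component of $R$ therefore has total variation at most $C\|\Delta\|$. The primitive of the corresponding component of $h$ is $r^2\zeta_j=O(r^4)$, and we integrate by parts.
\end{itemize}
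Next, Lemma~\ref{lem:valley} and \eqref{eq:low} give
\[
(\nabla J,h)\ge-Cr^{2q+1}/|b|^2\ge-C\theta r\|\Delta\| .
\]
By \eqref{eq:R} we conclude that $(h,\Delta)\le Cr\|\Delta\|$. Hence
\[
\|u+\Delta u\|^2-\|u\|^2=2(h,\Delta)+2(u_r,\Delta u)-2(h_w,\Delta w)+\|\Delta u\|^2\le Cr\|\Delta\| .
\]
Summing with \eqref{eq:len}, we get $\|u^l\|^2\le Cr_0\le r_0^{2/3}$ whenever $v^0,\dots,v^l\in\cU$. This is \eqref{eq:B}. In particular, all iterates lie in $\cU$.

\emph{Bound on $w$.} Let $j$ be the index of a component of $w$. Then $[H_j,H(v)]=u_0[H_j,\Pi]$ has its range in the span of the top levels. By \eqref{eq:XY}, the first term of \eqref{eq:dR} is $O(r|u_0|\,\|\Delta\|)$. In the second term, $\langle\widehat X,H_jH_l\widehat X\rangle$ vanishes when $l$ is the index of a component of $u$, and equals $\langle H_jX_0,H_lX_0\rangle$ otherwise. The $w$-part of $R$ is therefore
\[
M\int_0^t\Delta w+O(r\|\Delta\|),\qquad M_{jl}=2\langle H_jX_0,H_lX_0\rangle ,
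\]
where $M$ is a fixed real positive semidefinite matrix.

The function $f_0$ depends on $w$ only through $a$. By \eqref{eq:err} and \eqref{eq:low}, $\nabla_wJ$ is thus constant in $t$ up to an error $O(\theta r\|\Delta\|)$ in $L^2$. Insert these two facts into \eqref{eq:R}, sum over the steps, and use \eqref{eq:len}. For $W=w^k-w^0$ we obtain, in $L^2$,
\[
W(t)+\theta^{-1}M\int_0^tW=c_k+O(r_0)
\]
with a constant vector $c_k$. Hence $W(t)=e^{-tM/\theta}c_k+O(r_0)$. The integral $\int_0^1W=a^k-a^0$ is bounded, and $\int_0^1e^{-tM/\theta}dt\ge e^{-|M|/\theta_0}\,\mathrm{Id}$. So $(c_k)$ is bounded, and so is $(w^k)$.

For the gradient method, \eqref{eq:mono} holds with $\theta/2$ and \eqref{eq:R} holds with $R=0$. The same proof applies, with $M$ replaced by $0$.
\end{proof}

\subsection{(II): Quadratic coupling with fluence penalty}

\begin{theorem}\label{th:quad}
Let $d,p\ge1$ and $\alpha>0$. There is a finite-dimensional system \eqref{eq:state} with $2d+6$ fields that has the following property. For every admissible $P$ of degree at most $p$ on $\R^d$ and every $\gamma>0$, there are $O\ge0$, $\theta_0>0$ and an open ball $\cN\subset L^2$ such that each of the following sequences drifts along $\phi^P$ whenever $v^0\in\cN$:
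\begin{enumerate}
\item the iterates of Algorithm~\ref{algo}, for any $\theta\ge\theta_0$;
\item any sequence that satisfies \eqref{eq:desc}, with $J$ in place of $\cJ$, for this $\gamma$ and some $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Start from the system of Section~\ref{sec:real}, on which we set $K_j=0$. Append one level on which $H(v)=0$. For each nonzero frequency $\omega$ of $\pi_1(s)-\alpha s$, append a level on which $H(v)=-\omega|u|^2$. Do the same for $\pi_2(s)-\alpha s$, with $-\omega|w|^2$. The new initial state is the normalized sum of the old one and the new levels.

Up to a common constant factor, the new coordinates of $X_v(1)$ are $1$, $e^{i\omega\|u\|^2}$ and $e^{i\omega\|w\|^2}$, and the old coordinates are unchanged. Hence
\[
\cJ(v)-\alpha\|v\|^2=\langle X_v(1),SX_v(1)\rangle
\]
for a Hermitian matrix $S$ with $|S|\le C_2$, where $C_2$ is independent of $r_0$. With $O=C_2\,\mathrm{Id}-S\ge0$ we get $J=\cJ-C_2$.

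The set $\{\cJ\le1\}$ is bounded, uniformly in $r_0$, because $\pi_1$ and $\pi_2$ tend to infinity. Take $\theta_0=1+4C_2\max_j|K_j|$. By Lemma~\ref{lem:step}, Algorithm~\ref{algo} satisfies \eqref{eq:desc} for $\theta\ge\theta_0$, with a constant $\gamma'$ independent of $\theta$ and $r_0$. Choose $r_0$ for the constant $\min(\gamma,\gamma')$.

Sequences of both kinds are bounded, since $\cJ$ does not increase along them. If $v^l\in\cU$, then
\[
\|u^l\|^{4q+2}\le C\pi_1(\|u^l\|^2)\le Cr_0^{2q}.
\]
As $2q/(4q+2)>1/3$, this gives \eqref{eq:B}. Lemma~\ref{lem:trap} concludes the proof.
\end{proof}

\begin{rem}
The appended levels are not coupled to the others, so Theorem~\ref{th:quad} makes no controllability claim.
\end{rem}

\subsection{Arbitrary curves and limit sets}

We use the following result of Bournez and Pouly~\cite[Theorem~1.3]{BP}. \emph{There is a fixed polynomial vector field $Q$ such that, for all continuous functions $g:\R\to\R$ and $\varepsilon:\R\to(0,\infty)$, some solution of $y'=Q(y)$ is defined on $\R$ and satisfies $|y_1(t)-g(t)|\le\varepsilon(t)$ for all $t$.}

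\begin{theorem}\label{th:univ}
Let $d\ge1$ and $\alpha\ge0$. There is one finite-dimensional system \eqref{eq:state}, bilinear and controllable if $\alpha=0$, that has the following property. For every continuous curve $\phi:[0,\infty)\to[-\frac12,\frac12]^d$ there are $O\ge0$, $\theta_0>0$ and an open ball $\cN\subset L^2$ such that the iterates of Algorithm~\ref{algo} drift along $\phi$ for all $\theta\ge\theta_0$ and $v^0\in\cN$. If $\alpha=0$, then $\theta_0$ can be prescribed, $O$ is a projector, $\cN$ is centered at $0$, and the yield tends to $1$.

In particular, every nonempty compact connected subset of $[-\frac12,\frac12]^d$ is, for a suitable $O$, the set of limit points of $\big(\int_0^1v_1^k,\dots,\int_0^1v_d^k\big)$.
\end{theorem}

\begin{proof}
Modify $\phi$ on $[0,1]$ so that $\phi(0)=0$, and extend it by $0$ to negative times. Apply the quoted theorem to each $g=\sin\phi_j$, with $\varepsilon(t)=e^{-|t|}/100$. Put together, the $d$ solutions form a solution $y$ of a polynomial system that depends only on $d$. We again call its field $Q$, and its degree $p_0$. After reordering the coordinates, $|y_j-\sin\phi_j|\le\varepsilon$ for $j\le d$.

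The other coordinates of $y$ may be unbounded, so we use the Poincar\'e compactification. Put
\[
\omega=(1+|y|^2)^{-1/2},\qquad Z=\omega y,\qquad\widetilde Q(Z,\omega)=\omega^{p_0}Q(Z/\omega),
\]
and note that $\widetilde Q$ is a polynomial. Change time by $dt/ds=\omega^{p_0}$, $t(0)=0$. The function $t(s)$ is $1$-Lipschitz, and it tends to infinity because $y$ is global. Let $x_j=y_j-y_j(0)e^{-s}$ for $j\le d$. Then
\[
\frac{dx_j}{ds}=\widetilde Q_j+y_j(0)e^{-s},\qquad
\frac{dZ}{ds}=\omega\widetilde Q-\omega(Z\cdot\widetilde Q)Z,\qquad
\frac{d\omega}{ds}=-\omega^2Z\cdot\widetilde Q .
\]
Consequently the vector
\[
\Big(x_1,\dots,x_d,\ \tfrac14(Z-Z(0)),\ \tfrac14(\omega-\omega(0)),\ \tfrac14(e^{-s}-1)\Big)
\]
starts at $0$ and solves an autonomous polynomial equation whose dimension and degree depend only on $d$. This equation is admissible, since $|x_j|\le\sin\frac12+\frac2{100}<\frac12$.

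Apply Theorem~\ref{th:bil} or Theorem~\ref{th:quad}. The systems provided there depend only on the dimension, the degree and $\alpha$. We obtain
\[
\int_0^1v_j^k\,dt=\arcsin x_j(s_k)+o(1)=\phi_j(t(s_k))+o(1),\qquad j\le d .
\]
The times $t(s_k)$ tend to infinity and their increments tend to $0$. This proves the first assertion.

Now let $\Sigma$ be a nonempty compact connected subset of the cube. For each $l\ge1$ choose a finite chain of at least two points of $\Sigma$, repetitions allowed, that is $1/l$-dense in $\Sigma$, has steps of length at most $1/l$, and starts where the previous chain ends. Let $\phi$ run through the successive segments, each in unit time. This curve is Lipschitz and its set of limit points is $\Sigma$. The same is true of its samples at any times that tend to infinity with increments tending to $0$.
\end{proof}

\begin{rem}
Conversely, \eqref{eq:mono} implies $\|v^{k+1}-v^k\|\to0$. For any bounded run, the limit set of the areas is therefore nonempty, compact and connected. Within the cube, Theorem~\ref{th:univ} shows that there is no other restriction.
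\end{rem}

\section{Conclusion}

Monotonicity, analytic data, a finite-dimensional state space and bounded iterates do not imply that a monotonic algorithm converges in continuous time. The convergence theory of the penalized bilinear problem cannot be extended unconditionally to Krotov's method without penalty, nor to the nonlinear framework of~\cite{ST}. In both cases the cost can tend to its global infimum, at a rate whose exponent is the largest compatible with non-convergence, while the pulse areas follow a prescribed curve. This behavior persists under small changes of the initial guess.

The examples have large dimension, use at least eight fields, and rely on a tuned observable. Whether a bounded run can fail to converge for a single-field bilinear system, or for a generic observable, is not decided here.

\end{document}
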